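\documentclass[aps,pre,noshowpacs,twocolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Correlations of permuted matrix products: a short proof of their enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cascaded models of wave scattering that reuse random matrices can contain the same $N$ factors in different orders. When the factors are independent, with uncorrelated zero mean elements of equal variance, the total covariance of two such products is governed by a cycle count $K$. Byrnes, Greaves and Foreman found the number of orderings with $K=N-1$, $N-2$, $N-3$ and $0$, using case analysis, bijections and a theorem of Zagier and Stanley. Here we obtain all four formulae from one elementary argument. Inclusion-exclusion writes the generating polynomial of $K$ as a sum over subsets of $\{1,\ldots,N-1\}$. A swap of two labels cancels the contribution of every non-empty subset that is not an interval, and each remaining contribution is a product of linear factors. The proof assumes no earlier result on products of cycles and gives the whole distribution of $K$ for every $N\geq 1$. The Zagier--Stanley formula follows as a consequence.
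\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Transport of waves through a thick disordered medium is often modelled by multiplying the random transfer matrices of many thin slabs \cite{Beenakker}. To lower the cost of such simulations, Byrnes, Greaves and Foreman \cite{BGF} proposed drawing the factors from stored pools, and studied the correlations which this creates. In their model of the diffusive regime, two products of $N$ distinct factors are correlated only if one is a reordering of the other. The strength of the correlation is then set by the number $K$ of cycles of an associated permutation that avoid two marked points. Their main mathematical result gives the frequency $\nu(K,N)$ of four values of $K$ among the $N!$ orderings.

The proof in Ref.~\cite{BGF} takes these values one at a time. The cases $K=N-1$ and $K=N-2$ are settled by listing cycle types. For $K=N-3$ there are seven classes of cycle structure, which are examined graphically with the help of supplementary animations. For $K=0$ and even $N$, the proof quotes the number of factorisations of a full cycle into two full cycles, and odd $N$ is reduced to this case by a chain of bijections.

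The quoted count has its own literature. It is contained in an integral formula of Boccara \cite{Boccara}, and in the formula of Zagier \cite{Zagier} and Stanley \cite{Stanley} for the number of cycles in a product of two full cycles. Zagier and Stanley used characters of the symmetric group, as does the short derivation of Boccara's integral in Ref.~\cite{Desai}. Cangelmi \cite{Cangelmi} gave an elementary proof of the factorisation count. Combinatorial proofs of the Zagier--Stanley formula are due to Cori, Marcus and Schaeffer \cite{CMS}, to F\'eray and Vassilieva \cite{FV}, who use partitioned hypermaps and thorn trees, and to Chen and Reidys \cite{CR}, who derive recurrences by slicing and gluing plane permutations. Dubach \cite{Dubach} deduced it from the distribution of high powers of Ginibre eigenvalues.

In this work we count the cycles avoiding the marked points directly, without first proving the Zagier--Stanley formula. The counting consists of one sieve, one involution and one product evaluation, and is the same for all $K$ and for both parities of $N$. The tools are classical. Sieving out unwanted cycles with signs is familiar from combinatorial proofs of the matrix-tree theorem \cite{Zeilberger}. The involution adapts the standard argument that a symmetriser and an antisymmetriser sharing two points have zero product \cite[Sec.~4.2]{FH}, and the terms which survive it play the part of the hook diagrams in Ref.~\cite{Stanley}. Our contribution is to combine these tools into a direct proof, which to our knowledge has not appeared before.

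In Section~\ref{sec:cov} we define $K$ and recall how it controls the covariance. The enumeration is stated in Section~\ref{sec:enum} and proved in Appendix~\ref{app}. Section~\ref{sec:ext} describes its relation to the Zagier--Stanley formula.

\section{Covariance of permuted matrix products}\label{sec:cov}

\subsection{Cycle count}

Fix $N\geq 1$ and let $\Omega=\{0,1,\ldots,N\}$. Permutations are composed from right to left, $\Sym(A)$ is the group of permutations of a set $A$, and $\cyc(\pi)$ is the number of cycles of $\pi$, including fixed points. We call a cycle \emph{free} if it contains neither $0$ nor $N$, and write $\kappa(\pi)$ for the number of free cycles of $\pi$.

Let $c=(0,1,\ldots,N)$ be the cyclic shift on $\Omega$. To an ordering $\alpha_1,\ldots,\alpha_N$ of $1,\ldots,N$, written $\alpha\in S_N$, we attach the full cycle $\pi_\alpha=(0,\alpha_1,\ldots,\alpha_N)$. Every full cycle on $\Omega$ arises exactly once in this way. We then set
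\begin{align}
\sigma_\alpha=c^{-1}\pi_\alpha,\qquad K(\alpha)=\kappa(\sigma_\alpha). \label{eq:K}
\end{align}
The permutation $\sigma_\alpha$ sends $0,\alpha_1,\ldots,\alpha_N$ to $\alpha_1-1,\ldots,\alpha_N-1,N$ respectively, so that $K$ is the statistic defined in Section~IV of Ref.~\cite{BGF}.

\subsection{Total covariance}

For completeness we rederive the covariance formula of Ref.~\cite{BGF}, although the enumeration does not depend on it. Let $\mathbb{X}^{(1)},\ldots,\mathbb{X}^{(N)}$ be independent real $M\times M$ matrices with zero mean and $\langle X^{(p)}_{jk}X^{(p)}_{mn}\rangle=r^2\delta_{jm}\delta_{kn}$. The covariance between element $(j,k)$ of $\mathbb{X}^{(1)}\cdots\mathbb{X}^{(N)}$ and element $(m,n)$ of $\mathbb{X}^{(\alpha_1)}\cdots\mathbb{X}^{(\alpha_N)}$ is
\begin{align}
C^{jk}_{mn}=\sum_{u,v}\prod_{q=1}^N
\big\langle X^{(\alpha_q)}_{u_{\alpha_q-1}u_{\alpha_q}}X^{(\alpha_q)}_{v_{q-1}v_q}\big\rangle ,
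\end{align}
where $u_0=j$, $u_N=k$, $v_0=m$, $v_N=n$ and all other indices run from $1$ to $M$. A term equals $r^{2N}$ if $v_{q-1}=u_{\alpha_q-1}$ and $v_q=u_{\alpha_q}$ for all $q$, and vanishes otherwise. Eliminating $v_1,\ldots,v_{N-1}$ leaves the conditions $m=u_{\sigma_\alpha(0)}$, $u_{\alpha_N}=n$, and $u_p=u_{\sigma_\alpha(p)}$ for $p\neq 0,\alpha_N$.

Each free cycle of $\sigma_\alpha$ thus carries one unconstrained index. The other conditions form two chains, which follow $\sigma_\alpha$ from $m$ and from $k$ and end at $j$ or $n$. Hence $C^{jk}_{mn}=r^{2N}M^{K}\delta_{jm}\delta_{kn}$ if $0$ and $N$ lie in different cycles of $\sigma_\alpha$, and $C^{jk}_{mn}=r^{2N}M^{K}\delta_{jk}\delta_{mn}$ otherwise. In both cases the total covariance is
\begin{align}
\sum_{j,k,m,n}C^{jk}_{mn}=r^{2N}M^{K(\alpha)+2}. \label{eq:total}
\end{align}

\section{Enumeration of correlation strengths}\label{sec:enum}

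Let $\nu(K,N)$ be the number of $\alpha\in S_N$ with $K(\alpha)=K$. We collect these frequencies in the polynomial
\begin{align}
P_N(x)=\sum_{K}\nu(K,N)\,x^K=\sum_{\alpha\in S_N}x^{K(\alpha)} .
\end{align}
For integers $s,t\geq1$ we also define
\begin{align}
R_s=\prod_{i=2}^{s}(x+i),\qquad L_t=\prod_{i=1}^{t-1}(x-i),
\end{align}
so that $R_1=L_1=1$. Our main result is that, for every $N\geq1$,
\begin{align}
P_N(x)&=R_N-\sum_{s=1}^{N-1}s\,R_sL_{N-s} \label{eq:sum}\\
&=\frac{(x+2N+3)R_N-L_{N+1}}{(N+1)(N+2)}. \label{eq:closed}
\end{align}
The three leading coefficients of Eq.~\eqref{eq:sum} and the constant term of Eq.~\eqref{eq:closed} give
\begin{align}
\nu(N-1,N)&=1, \label{eq:nu1}\\
\nu(N-2,N)&=N-1, \label{eq:nu2}\\
\nu(N-3,N)&=\tbinom{N-1}{N-3}+\tbinom{N}{N-3}+\tbinom{N+1}{N-3}, \label{eq:nu3}\\
\nu(0,N)&=N!/\lfloor (N+2)/2\rfloor, \label{eq:nu0}
\end{align}
which are the four formulae of Ref.~\cite{BGF}. They hold for all $N\geq1$, both sides being zero when the first argument of $\nu$ is negative. Proofs of Eqs.~\eqref{eq:sum}--\eqref{eq:nu0} are given in Appendix~\ref{app}.

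\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$N\backslash K$ & 0 & 1 & 2 & 3 & 4 & 5\\
\hline\hline
1 & 1 & - & - & - & - & -\\
2 & 1 & 1 & - & - & - & -\\
3 & 3 & 2 & 1 & - & - & -\\
4 & 8 & 12 & 3 & 1 & - & -\\
5 & 40 & 44 & 31 & 4 & 1 & -\\
6 & 180 & 324 & 145 & 65 & 5 & 1\\
\hline
\end{tabular}
\caption{Frequencies $\nu(K,N)$ found by expanding Eq.~\eqref{eq:closed}.\label{tab:nu}}
\end{table}

Table~\ref{tab:nu} lists the coefficients of Eq.~\eqref{eq:closed} for $N\leq6$. They agree with the exhaustive enumeration in Ref.~\cite{BGF}, including the entries $44$, $324$ and $145$ which Eqs.~\eqref{eq:nu1}--\eqref{eq:nu0} do not cover. The polynomial also has a direct statistical meaning. By Eq.~\eqref{eq:total}, the total covariance averaged over all orderings is $r^{2N}M^2P_N(M)/N!$ for the ensembles of Section~\ref{sec:cov}.

\section{Extension to the total number of cycles}\label{sec:ext}

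We now show that the theorem quoted in Ref.~\cite{BGF} can be read off from Eq.~\eqref{eq:closed}. Let
\begin{align}
D_n=\prod_{i=0}^{n-1}(x+i)-\prod_{i=0}^{n-1}(x-i),
\end{align}
in which every exponent of $x$ has the parity of $n-1$. Writing $x+2N+3=(x+N+1)+(N+2)$ and $x+1=(x-N-1)+(N+2)$ turns Eq.~\eqref{eq:closed} into
\begin{align}
x(x+1)P_N(x)=\frac{D_{N+2}}{(N+1)(N+2)}+\frac{D_{N+1}}{N+1}. \label{eq:D}
\end{align}
On the other hand, $\sigma_\alpha$ and $(0,N)\sigma_\alpha$ have the same free cycles, and $0$ and $N$ share a cycle in exactly one of them. Therefore
\begin{align}
x(x+1)P_N(x)=\sum_\alpha\big[x^{\cyc(\sigma_\alpha)}+x^{\cyc((0,N)\sigma_\alpha)}\big]. \label{eq:split}
\end{align}
Since $\sigma_\alpha$ is even, the two exponents have the parities of $N+1$ and $N$ respectively. Comparison with Eq.~\eqref{eq:D} yields
\begin{align}
\sum_{\alpha\in S_N}x^{\cyc(c^{-1}\pi_\alpha)}=\frac{D_{N+2}}{(N+1)(N+2)}, \label{eq:ZS}
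\end{align}
which is the Zagier--Stanley formula on $N+1$ points \cite{Zagier,Stanley}.

Conversely, deleting the point $0$ identifies the second sum in Eq.~\eqref{eq:split} with $N$ times the corresponding sum on $N$ points. Eq.~\eqref{eq:closed} can thus also be deduced from Eq.~\eqref{eq:ZS}, and should be regarded as a form of that known formula adapted to $K$. The proof in Appendix~\ref{app} makes no use of this connection.

\section{Conclusions}

We have determined the distribution of the cycle count $K$ over all orderings of $N$ factors by a single cancellation argument. The four formulae of Byrnes, Greaves and Foreman are coefficients of the resulting polynomial, so that neither a classification of cycle structures nor an external factorisation count is needed. The enumeration is purely combinatorial. Its reading in terms of covariances requires distinct, independent factors with the moments stated in Section~\ref{sec:cov}, and we have not addressed the ballistic regime or sampling with replacement.

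\appendix

\section{Proofs of the enumeration formulae}\label{app}

\subsection{Proof of Eq.~\eqref{eq:sum}}

We use two textbook facts. First, multiplying a permutation on either side by a transposition $(a,b)$ merges the cycles through $a$ and $b$ if they are different, and otherwise splits their common cycle into one through $a$ and one through $b$. All other cycles are unchanged.

Second, if $S\subseteq\Omega$ has $s+1$ elements including $0$ and $N$, and $T$ has $t\geq1$ elements, then
\begin{align}
\sum_{\rho\in\Sym(S)}x^{\kappa(\rho)}&=2R_s, \label{eq:R}\\
\sum_{\tau\in\Sym(T)}\sgn(\tau)\,x^{\cyc(\tau)-1}&=L_t. \label{eq:L}
\end{align}
To see this, start from the two permutations of $\{0,N\}$, or from one point of $T$, and add the other points one by one. When $i$ points are present, the next one either forms a new fixed point or is inserted after one of those $i$ points in its cycle, which reverses the sign. This gives a factor $x+i$ in Eq.~\eqref{eq:R} and $x-i$ in Eq.~\eqref{eq:L}.

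\medskip\noindent
\emph{Step 1: the sieve.}
A permutation $\pi$ of $\Omega$ has no free cycle exactly when it is a full cycle $\pi_\alpha$, or consists of two cycles separating $0$ from $N$. The map $\pi\mapsto\pi\,(0,N)$ exchanges these two kinds and does not change $\kappa(c^{-1}\pi)$. Hence
\begin{align}
2P_N(x)=\sum_{\pi:\ \kappa(\pi)=0}x^{\kappa(c^{-1}\pi)}.
\end{align}
For any $\pi\in\Sym(\Omega)$, the sets $T\subseteq\{1,\ldots,N-1\}$ with $\pi(T)=T$ are the unions of free cycles of $\pi$. The sum of $(-1)^{\cyc(\pi|_T)}$ over these sets is therefore $1$ if $\kappa(\pi)=0$ and $0$ otherwise. It follows that
\begin{align}
2P_N(x)=\sum_{T\subseteq\{1,\ldots,N-1\}}W_T, \label{eq:sieve}
\end{align}
where
\begin{align}
W_T=\sum_{\pi:\ \pi(T)=T}(-1)^{\cyc(\pi|_T)}\,x^{\kappa(c^{-1}\pi)}.
\end{align}
When $T$ is empty, $c^{-1}\pi$ runs over all of $\Sym(\Omega)$, so $W_\emptyset=2R_N$ by Eq.~\eqref{eq:R}.

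\medskip\noindent
\emph{Step 2: sets with a gap contribute zero.}
Suppose that $T$ is non-empty and is not an interval of consecutive integers. Then there are distinct $a,b\in T$ with $a+1,b+1\notin T$. Fix such a pair and set
\begin{align}
\pi'=(a+1,b+1)\,\pi\,(a,b).
\end{align}
The map $\pi\mapsto\pi'$ is an involution on the permutations preserving $T$. Since $\pi'|_T=\pi|_T\,(a,b)$, it reverses the sign $(-1)^{\cyc(\pi|_T)}$. Moreover
\begin{align}
c^{-1}\pi'=(a,b)\,c^{-1}\pi\,(a,b),
\end{align}
so the cycles of $c^{-1}\pi'$ are those of $c^{-1}\pi$ with the labels $a$ and $b$ exchanged. Neither label is $0$ or $N$, so the number of free cycles is the same. Thus $W_T=0$.

\medskip\noindent
\emph{Step 3: intervals contribute products.}
Let $T=\{a+1,\ldots,b\}$ with $0\leq a<b\leq N-1$, and put $t=b-a$ and $S=\Omega\setminus T$. The permutation $\gamma=(a,b)\,c^{-1}$ preserves $T$, on which it acts as the $t$-cycle $(b,b-1,\ldots,a+1)$. As $\pi$ runs over the permutations preserving $T$, so does $\gamma\pi$. We may therefore write $\gamma\pi=\rho\tau$, where $\rho$ and $\tau$ run independently over $\Sym(S)$ and $\Sym(T)$. From $\tau=\gamma|_T\,\pi|_T$ we find
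\begin{align}
(-1)^{\cyc(\pi|_T)}=(-1)^t\sgn(\pi|_T)=-\sgn(\tau).
\end{align}
Furthermore $c^{-1}\pi=(a,b)\rho\tau$ with $a\in S$ and $b\in T$. The transposition merges one of the cycles of $\tau$, all of which are free, into a cycle of $\rho$, so that
\begin{align}
\kappa(c^{-1}\pi)=\kappa(\rho)+\cyc(\tau)-1.
\end{align}
Eqs.~\eqref{eq:R} and \eqref{eq:L} now give $W_T=-2R_{N-t}L_t$. There are $N-t$ intervals of length $t$ in $\{1,\ldots,N-1\}$. Substituting into Eq.~\eqref{eq:sieve} and setting $s=N-t$ proves Eq.~\eqref{eq:sum}.

\medskip
As an illustration take $N=4$, where $\{1,3\}$ is the only set with a gap. The empty set and the intervals of lengths one, two and three give
\begin{align*}
P_4(x)&=(x+2)(x+3)(x+4)-3(x+2)(x+3)\\
&\quad-2(x+2)(x-1)-(x-1)(x-2)\\
&=x^3+3x^2+12x+8 .
\end{align*}

\subsection{Proof of Eq.~\eqref{eq:closed}}

The sum in Eq.~\eqref{eq:sum} telescopes. For $1\leq s\leq N$ let
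\begin{align}
G_s=[(N+1)s-x-1]\,R_sL_{N+1-s}.
\end{align}
For $s<N$ we have $R_{s+1}=(x+s+1)R_s$ and $L_{N+1-s}=(x+s-N)L_{N-s}$, whence
\begin{align}
G_{s+1}-G_s=(N+1)(N+2)\,s\,R_sL_{N-s}.
\end{align}
Eq.~\eqref{eq:sum} therefore becomes
\begin{align}
P_N(x)=R_N-\frac{G_N-G_1}{(N+1)(N+2)}.
\end{align}
Inserting $G_N=(N^2+N-1-x)R_N$ and $G_1=-L_{N+1}$ gives Eq.~\eqref{eq:closed}.

\subsection{Proof of Eqs.~\eqref{eq:nu1}--\eqref{eq:nu3}}

In Eq.~\eqref{eq:sum}, $R_N$ is monic of degree $N-1$ and each $R_sL_{N-s}$ is monic of degree $N-2$. This proves Eq.~\eqref{eq:nu1}. For $N\geq2$ the coefficient of $x^{N-2}$ is
\begin{align}
\sum_{i=2}^{N}i-\sum_{s=1}^{N-1}s=N-1,
\end{align}
which is Eq.~\eqref{eq:nu2}.

For $N\geq3$ put $h_s=\sum_{i=2}^s i=\binom{s+1}{2}-1$. The coefficient of $x^{N-3}$ is $\sum_{s=1}^{N-1}(s+1)h_s$ in $R_N$, and $h_s-\binom{N-s}{2}$ in $R_sL_{N-s}$. Consequently
\begin{align}
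\nu(N-3,N)&=\sum_{s=1}^{N-1}\Big[h_s+s\tbinom{N-s}{2}\Big]\nonumber\\
&=\tbinom{N+1}{3}-(N-1)+\tbinom{N+1}{4}.
\end{align}
Here $\sum_s\binom{s+1}{2}$ counts the three-element subsets of $\Omega$ by their largest element $s+1$, and $\sum_s s\binom{N-s}{2}$ counts the four-element subsets by their second smallest element $s$. Pascal's rule gives $\binom{N+1}{3}-(N-1)=\binom{N}{3}+\binom{N-1}{2}$, and Eq.~\eqref{eq:nu3} follows.

\subsection{Proof of Eq.~\eqref{eq:nu0}}

At $x=0$ we have $R_N=N!$ and $L_{N+1}=(-1)^NN!$, so Eq.~\eqref{eq:closed} gives
\begin{align}
\nu(0,N)=N!\,\frac{2N+3-(-1)^N}{(N+1)(N+2)}.
\end{align}
This equals $2\,N!/(N+2)$ for even $N$ and $2\,N!/(N+1)$ for odd $N$, which is Eq.~\eqref{eq:nu0}.

\end{document}
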